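\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gs}{\mathcal{G}^{s}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\title{\bf Three characterizations of anonymous values\\ that guarantee stable coalition structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A value for TU-games guarantees stability if, when every coalition applies it to its own subgame, there is always a partition of the players that no coalition blocks. This paper gives three characterizations of this property for values that are efficient and anonymous within types, each type having infinitely many potential players. First, such a value guarantees stability on all games if and only if it agrees with a value satisfying solidarity on its viable games, those in which every proper subcoalition has a member who loses by seceding. No continuity or monotonicity is assumed. Second, if the value uses only the total and individual worths, it guarantees stability on superadditive games if and only if it agrees with a value satisfying solidarity wherever it pays everyone more than his individual worth. Third, under linearity and the equal surplus increment property, the values that guarantee stability on superadditive games are exactly the weighted center of imputations (CIS) values with real, type-dependent weights. With a single type, the only efficient, linear and anonymous values that do so are the affine combinations of the equal division and CIS values.

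\bigskip
\noindent {\bf Keywords:} Cooperative game, Coalition formation, Core stability, Solidarity, Subgame order preservation, Weighted center of imputations value

\medskip
\noindent {\bf AMS (2000) subject classification:} 91A12
\end{abstract}

\section{Introduction}

In a transferable utility game (TU-game) $(N,v)$, each coalition $S\subseteq N$ can earn a worth $v(S)$. A value is usually read as a way of dividing $v(N)$. Applied to subgames, however, it also tells every player what he would receive in every coalition, and so it determines which coalitions can form (Aumann and Dr\`eze \cite{AD}; Shenoy \cite{Shenoy}). A partition of the players is \emph{stable} if no coalition can make all its members better off. Such a partition need not exist, and we ask which values guarantee that it does.

Our starting point is the weighted center of imputations (CIS) value of Hou et al. \cite{Hou},
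\begin{equation}\label{eq:cis}
CIS^\alpha_i(N,v)=\alpha_i v(\{i\})+\frac{1}{\abs{N}}\Bigl(v(N)-\sum_{j\in N}\alpha_j v(\{j\})\Bigr).
\end{equation}
Zero weights give the equal division value $ED$, and unit weights give the CIS value of Driessen and Funaki \cite{DF}. Extending results of Navarro \cite{Navarro} and Lowing, Nakada, and Navarro \cite{LNN}, Shan and Kang \cite{SK} characterized \eqref{eq:cis} by efficiency and a subgame order preservation axiom. Axioms of this kind prescribe a ranking of coalitions and require the payoffs of common members to follow it. A common ranking also has a strategic consequence: by the argument of Farrell and Scotchmer \cite{FS}, it yields a stable partition. This suggests reversing the question. If no ranking is prescribed, does stability alone force order preservation, and does it single out the weighted CIS values?

The closest earlier results concern rules that divide a coalition's output without regard to the worths of its subcoalitions. Pycia \cite{Pycia} characterized the rules that induce stability for every profile of outputs, assuming that each share is continuous, strictly increasing and unbounded in the output. Gallo and Inarra \cite{GI} stated that a continuous rationing rule induces stability if and only if it is consistent and resource monotonic, but the necessity part was later withdrawn \cite{GIc}. Alcalde-Unzu et al. \cite{AGIM} proved, without regularity assumptions, that solidarity (the conjunction of these two properties) is sufficient, and showed that it is not necessary in a fixed finite society. These results do not cover values that depend on the whole game, as the Shapley value and the nucleolus do. They also give no necessary condition when stability is required only on superadditive games. That domain is harder, because unwanted coalitions cannot be removed from a counterexample by giving them a low worth.

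In this paper we obtain necessary and sufficient conditions in both settings. Throughout, values are efficient and anonymous within types, and each type has infinitely many potential players. A type may record a characteristic such as the weight $\alpha_i$; with one type, the assumption is ordinary anonymity. Pycia needs no such assumption and also treats matching, so his theorem is not contained in ours.

First, we characterize all such values that guarantee stability on the class of all games (Theorem~\ref{thm:all}). Call a game viable if every proper subcoalition has a member who loses by seceding. Stability is equivalent to order preservation, for some ranking, on viable games. It is also equivalent to agreement on these games with a value satisfying solidarity. Thus the worths of intermediate coalitions may decide whether a game is viable, but they cannot otherwise affect its payoffs as long as it is.

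Second, for values that use only the total and individual worths, we show that stability on superadditive games already implies stability on all games. Both are equivalent to agreement with a value satisfying solidarity wherever every player receives more than his individual worth (Theorem~\ref{thm:rule}). In our setting this supplies the converse to the sufficiency theorem of \cite{AGIM}.

Finally, we determine all values with the equal surplus increment property that guarantee stability on superadditive games. The linear ones are exactly the values \eqref{eq:cis} with real, type-dependent weights, so the weights are derived and do not appear in the axioms (Theorem~\ref{thm:cis}). With one type, every efficient, linear and anonymous value off the line through $ED$ and $CIS$ fails on some superadditive game. The main tool is a construction that produces instability however the value behaves on the large coalitions created by superadditivity. It also applies to nonlinear values: with one type, a continuous value that is standard on two-player games and guarantees stability on superadditive games must equal $CIS$ whenever $CIS$ lies in the core (Theorem~\ref{thm:cont}).

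Section~\ref{sec:prel} contains the definitions and axioms. The characterizations are proved in Section~\ref{sec:ax}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

Let $U$ be a set of potential players. Each $i\in U$ has a \emph{type} $\theta_i\in\Theta$, and we assume that every type belongs to infinitely many players. A \emph{game} $G=(N,v)$ consists of a finite nonempty set $N\subset U$ and a function $v:2^N\to\R$ with $v(\emptyset)=0$. Its \emph{subgame} on a nonempty $S\subseteq N$ is $(S,v|_S)$. We write $x(S)=\sum_{i\in S}x_i$ for $x\in\R^N$, and $z^+=\max\{z,0\}$ for $z\in\R$.

The \emph{surplus} of a coalition $S$ and the \emph{profile} of a player $i$ are
\[
\bar v(S)=v(S)-\sum_{j\in S}v(\{j\}),\qquad p_i=(\theta_i,v(\{i\}))\in P:=\Theta\times\R .
\]
We often specify a game by its profiles and its surplus function. A game is \emph{superadditive} if $v(S\cup T)\ge v(S)+v(T)$ for disjoint $S,T$. This holds if and only if $\bar v$ is superadditive, and it implies $\bar v\ge0$. The classes of all games and of superadditive games are denoted by $\G$ and $\Gs$. The \emph{core} is the set of $x\in\R^N$ with $x(N)=v(N)$ and $x(S)\ge v(S)$ for all $S$.

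A \emph{copy} of a game is its image under a type-preserving bijection of players. A \emph{pure bargaining game} has $\bar v(S)=0$ for all $S\subsetneq N$. For any $(N,v)$, let $(N,v^0)$ be the pure bargaining game with the same individual worths and the same $v(N)$. A \emph{uniform game of level $t$} is a pure bargaining game with at least two players, all of the same profile, and with $\bar v(N)=t\abs{N}$.

A \emph{value} on $\G$ or on $\Gs$ assigns a vector $\psi(N,v)\in\R^N$ to every game of that class. The \emph{gain} of player $i$ is
\[
g_i(N,v)=\psi_i(N,v)-v(\{i\}).
\]
A value is a \emph{sharing rule} if $\psi(N,v)=\psi(N,v^0)$ for all games.

For a partition $\pi$ of $N$, let $\pi(i)$ be the cell containing $i$. A nonempty coalition $T$ \emph{blocks} $\pi$ if
\[
\psi_i(T,v|_T)>\psi_i(\pi(i),v|_{\pi(i)})\quad\text{for all }i\in T.
\]
The partition is \emph{stable} if no coalition blocks it.

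A game $(N,v)$ is \emph{viable} (for $\psi$) if every nonempty $T\subsetneq N$ has a member $i$ with $\psi_i(T,v|_T)<\psi_i(N,v)$. In particular, one-player games are viable.

The following axioms refer to games in the domain of $\psi$.

{\bf Efficiency}, \textbf{E}. The payoffs $\psi_i(N,v)$, $i\in N$, add up to $v(N)$.

{\bf Anonymity}, \textbf{AN}. Corresponding players of a game and of any copy of it receive the same payoff.

{\bf Linearity}, \textbf{L}. $\psi(N,av+bw)=a\psi(N,v)+b\psi(N,w)$ for all $a,b\ge0$.

{\bf Equal Surplus Increment}, \textbf{ESI} (see \cite{CL,SK}). If $\abs{N}\ge2$ and only $v(N)$ is raised, by $t>0$, then every payoff rises by $t/\abs{N}$.

{\bf Stability}, \textbf{ST}, on a class of games. Every game of the class has a stable partition.

{\bf Solidarity}, \textbf{SOL}. If $N\subseteq N'$ and $v(\{i\})=v'(\{i\})$ for all $i\in N$, then either $\psi_i(N,v)\le\psi_i(N',v')$ for all $i\in N$, or $\psi_i(N,v)\ge\psi_i(N',v')$ for all $i\in N$.

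This is the axiom of \cite{AGIM}, stated for TU-games. Taking $N=N'$ shows that an efficient value satisfying \textbf{SOL} is a sharing rule.

The last axiom is a form of subgame order preservation in which the ranking is not prescribed and games of different sizes are compared.

{\bf Order Preservation on Viable Games}, \textbf{OPV}. There is a linear order $\trianglelefteq$ on the viable games such that $\psi_i(G)\le\psi_j(G')$ whenever $G\trianglelefteq G'$ and player $i$ of $G$ has the same profile as player $j$ of $G'$.

We use three consequences of \textbf{E} and \textbf{AN} without further comment. In a uniform game every gain equals the level. In a viable game with at least two players every gain is positive. In a stable partition every gain is nonnegative, since no singleton blocks.

\section{Axiomatizations}\label{sec:ax}

\subsection{Characterization by Order Preservation and Solidarity on Viable Games}\label{sec:all}

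A \emph{ring} is a sequence of viable games $G_1,\dots,G_m$, $m\ge1$, with two distinct players $i_k$ (the \emph{entry}) and $j_k$ (the \emph{exit}) in each $G_k$, such that $j_k$ and $i_{k+1}$ have the same profile and
\[
g_{j_k}(G_k)<g_{i_{k+1}}(G_{k+1})\qquad\text{for all $k$, indices modulo $m$}.
\]
We first describe the values without rings. The representation constructed in the proof follows the idea of the parametric rules of Young \cite{Young} and Kaminski \cite{Kaminski}.

\begin{proposition}\label{prop:ring}
For a value $\psi$ on $\G$ satisfying \textbf{E} and \textbf{AN}, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item There is no ring.
\item $\psi$ satisfies \textbf{OPV}.
\item On its viable games, $\psi$ coincides with a value on $\G$ satisfying \textbf{E}, \textbf{AN} and \textbf{SOL}.
\end{enumerate}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). For viable games, write $G\prec G'$ if some player of $G$ has the same profile as some player of $G'$ and a smaller gain. Suppose that $\prec$ has a cycle, possibly of length one. Take a shortest cycle $G_1\prec\dots\prec G_m\prec G_1$, with $G_k\prec G_{k+1}$ witnessed by $j_k$ and $i_{k+1}$. If $i_k=j_k$ for some $k$, then $m\ge2$ and $G_{k-1}\prec G_{k+1}$, which gives a shorter cycle. So the cycle is a ring, contrary to (a). Hence $\prec$ is acyclic, and by Szpilrajn's extension theorem it is contained in the strict part of a linear order. This order is as required by \textbf{OPV}.

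\medskip
(b)$\Rightarrow$(c). For a viable game $G$ and $p\in P$, let $f_G(p)\in[0,\infty]$ be the supremum of the gains of players with profile $p$ in viable games $H\trianglelefteq G$, with $\sup\emptyset=0$. By \textbf{OPV},
\begin{equation}\label{eq:fG}
f_G(p_i)=g_i(G)\quad\text{for every player $i$ of $G$}.
\end{equation}
The functions $f_G$ form a chain in $[0,\infty]^P$ under the pointwise order. Extend it to a maximal chain $\Lambda$, which necessarily contains the constants $0$ and $\infty$.

Fix $(N,v)$ with $\bar v(N)\ge0$ and put $\Sigma f=\sum_{i\in N}f(p_i)$. We claim that $\Sigma f=\bar v(N)$ for some $f\in\Lambda$. Suppose not. Let $f^-$ be the pointwise supremum of the $f\in\Lambda$ with $\Sigma f<\bar v(N)$, and $f^+$ the pointwise infimum of those with $\Sigma f>\bar v(N)$. Both families are nonempty. Since $\Lambda$ is a chain and $N$ is finite, we have $f^-\le f^+$ and $\Sigma f^-\le\bar v(N)\le\Sigma f^+$. The functions
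\[
f_c=\max\{f^-,\min\{f^+,c\}\},\qquad c\in[0,\infty],
\]
lie between $f^-$ and $f^+$. They are therefore comparable with every member of $\Lambda$, and belong to $\Lambda$ by maximality. As $\Sigma f_c$ passes continuously from $\Sigma f^-$ to $\Sigma f^+$, it takes the value $\bar v(N)$, a contradiction.

Add the negative real constants to $\Lambda$. The result is still a chain, and for every game it contains an $f$ with $\Sigma f=\bar v(N)$. Define $\varphi_i(N,v)=v(\{i\})+f(p_i)$. This does not depend on the choice of $f$, because comparable functions with the same finite sum agree at every $p_i$. The value $\varphi$ satisfies \textbf{E} and \textbf{AN}. It satisfies \textbf{SOL} because the functions form a chain, and it agrees with $\psi$ on viable games by \eqref{eq:fG}.

\medskip
(c)$\Rightarrow$(a). Let $\varphi$ be the value in (c) and suppose that $G_1,\dots,G_m$ is a ring. By \textbf{AN} we may take its player sets $N_1,\dots,N_m$ to be disjoint. Put $x^k=g(G_k)$. Consider the pure bargaining game on $\bigcup_kN_k$ with the same profiles and with surplus $\sum_kx^k(N_k)$, and let $y$ be its gain vector under $\varphi$. By \textbf{E}, $y(N_k)\ge x^k(N_k)$ for some $k$, and then \textbf{SOL} gives $y\ge x^k$ on $N_k$. By \textbf{AN},
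\[
y_{j_{k-1}}=y_{i_k}\ge x^k_{i_k}>x^{k-1}_{j_{k-1}}.
\]
Hence, by \textbf{SOL}, $y\ge x^{k-1}$ on $N_{k-1}$ and $y(N_{k-1})>x^{k-1}(N_{k-1})$. Repeating this step $m$ times gives $y(N_k)>x^k(N_k)$ for every $k$, contrary to \textbf{E}.
\end{proof}

We next turn a ring into an odd cycle of overlapping coalitions. Odd cycles are the classical obstruction in the roommate problem \cite{GS}, and cycles of coalitions are central in \cite{Pycia,GI,AGIM}. Here anonymity supplies both the connections and the outside options, so no regularity of $\psi$ is needed. The sizes are chosen so that the construction can be used again in Section~\ref{sec:rule}.

\medskip
\noindent{\bf The cycle construction.} Let $G_1,\dots,G_m$ be a ring, and put $h_k=g_{i_k}(G_k)$. Choose $\eta>0$ so small that, for every $k$,
\begin{enumerate}[label=(C\arabic*),nosep]
\item $h_{k+1}-g_{j_k}(G_k)>(m+3)\eta$;
\item every nonempty proper coalition $T$ of $G_k$ has a member $i$ whose gain in the subgame on $T$ is less than $g_i(G_k)-(m+3)\eta$.
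\end{enumerate}
Viability makes (C2) possible. Applied to singletons, it shows that all gains in $G_k$ exceed $(m+3)\eta$.

In front of each $G_k$ insert a \emph{link}: a uniform game of level $h_k-\eta$ on $m+2$ players with the profile of $i_k$. In front of the link preceding $G_1$ insert one more such link, of level $h_1-2\eta$. In each link designate two distinct players as entry and exit. This gives a cyclic sequence of $2m+1$ games. Take copies of them on player sets $C_1,\dots,C_{2m+1}$ such that the exit $c_\ell$ of $C_\ell$ is the entry of $C_{\ell+1}$, with indices modulo $2m+1$, and there are no other overlaps. By (C1),
\begin{equation}\label{eq:step}
\text{$c_\ell$ gains more in $C_{\ell+1}$ than in $C_\ell$, by }
\begin{cases}
\text{exactly }\eta&\text{if $C_\ell$ is a link},\\
\text{more than }(m+1)\eta&\text{otherwise}.
\end{cases}
\end{equation}

Let $V=\bigcup_\ell C_\ell$. For $i\in V$, let $\rho_i$ be his smallest gain in a set $C_\ell$ containing him. Then $\rho_i>(m+3)\eta$. The gain of $i$ in $C_\ell$ equals $\rho_i$ unless $i$ is the entry of $C_\ell$, and the entry of a copy of $G_k$ gains $\rho_i+\eta$ there. Let $h^*$ be the largest gain in any $C_\ell$. Set
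\[
\varepsilon=\eta/\abs{V},\qquad s=(m+1)\abs{V}+1,
\]
and choose an integer $Q$ with $Q\eta>s\abs{V}h^*$. Give every $i\in V$ a collection of $Q$ \emph{reserves}. Each reserve consists of $i$ and $s-1$ new players with profile $p_i$, and carries the uniform game of level $\rho_i-\varepsilon$.

Let $N$ be the set of all players used, and call the sets $C_\ell$ and the reserves \emph{pieces}. Two pieces share at most one player. Since consecutive sets $C_\ell$ intersect and their number is odd,
\begin{equation}\label{eq:odd}
\text{every family of disjoint coalitions omits both $C_\ell$ and $C_{\ell+1}$ for some $\ell$.}
\end{equation}

\begin{theorem}\label{thm:all}
Let $\psi$ be a value on $\G$ satisfying efficiency (\textbf{E}) and anonymity (\textbf{AN}). The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\psi$ satisfies stability (\textbf{ST}) on $\G$.
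\item $\psi$ satisfies order preservation on viable games (\textbf{OPV}).
\item On its viable games, $\psi$ coincides with a value on $\G$ satisfying \textbf{E}, \textbf{AN} and solidarity (\textbf{SOL}).
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:ring}, it suffices to show that (ii) implies (i) and that (i) excludes rings.

\medskip
\textbf{Sufficiency.} We use the procedure of \cite{FS}. Given $(N,v)$, repeatedly form the coalition of remaining players whose subgame is $\trianglelefteq$-largest among the viable ones. Suppose that the resulting partition is blocked, and let $T$ be an inclusion-minimal blocking coalition. Its subgame is viable, since otherwise a proper subset of $T$ would also block. Let $S$ be the first coalition formed that meets $T$. All of $T$ was available at that step, so $(T,v|_T)\trianglelefteq(S,v|_S)$. By \textbf{OPV}, a player of $S\cap T$ is not better off in $T$, a contradiction.

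\medskip
\textbf{Necessity.} Suppose that there is a ring and apply the cycle construction. Define a game on $N$ by giving each subset of a piece its surplus in that piece, and every other coalition surplus zero. Suppose that $\pi$ is a stable partition, with gain vector $y\ge0$.

A cell that lies in no piece, or is a proper subset of a link or of a reserve, has zero surplus. All its members therefore gain zero. In particular, a player outside $V$ has a positive gain only if his reserve is a cell. It follows that
\[
y_i\ge\rho_i-\varepsilon>0\quad\text{for all }i\in V,
\]
for otherwise no reserve of $i$ is a cell and each of them blocks. So each member of a copy of $G_k$ obtains at least his gain in that copy minus $2\eta$. By (C2), no proper subset of this copy is a cell. Hence the cell of every $i\in V$ is a piece.

By \eqref{eq:odd}, there is an $\ell$ such that neither $C_\ell$ nor $C_{\ell+1}$ is a cell. A member $i$ of $C_\ell$ either has a reserve as his cell and gains $\rho_i-\varepsilon$, or is $c_{\ell-1}$ and has the cell $C_{\ell-1}$. By the definition of $\rho_i$ and by \eqref{eq:step}, he gains more in $C_\ell$. Thus $C_\ell$ blocks $\pi$, a contradiction.
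\end{proof}

\begin{remark}\label{rem:free}
The restriction to viable games is essential. Let
\[
\delta(N,v)=\max_{\emptyset\ne T\subseteq N}\frac{\bar v(T)}{\abs{T}}-\frac{\bar v(N)}{\abs{N}},
\]
so that $\delta(N,v)=0$ exactly when $CIS(N,v)$ is in the core. Every value satisfying \textbf{E}, \textbf{AN} and $\abs{\psi_i-CIS_i}\le\delta$ for all players and games satisfies \textbf{ST} on $\G$. Indeed, if $\delta(N,v)>0$, a maximizing $T$ is proper and has $\delta(T,v|_T)=0$. Its members gain $\bar v(T)/\abs{T}$ in $T$ and at most that in $N$, so $(N,v)$ is not viable. Hence $\psi=CIS$ on viable games.
\end{remark}

\subsection{Characterization of Sharing Rules by Stability on Superadditive Games}\label{sec:rule}

The game used above is not superadditive. In a superadditive game a union of pieces keeps their surplus and may divide it differently, which could break the cycle. For sharing rules we show that too little can be redistributed for this to happen.

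\begin{theorem}\label{thm:rule}
Let $\psi$ be a sharing rule on $\G$ satisfying efficiency (\textbf{E}) and anonymity (\textbf{AN}). The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\psi$ satisfies \textbf{ST} on $\G$.
\item $\psi$ satisfies \textbf{ST} on $\Gs$.
\item On the games in which all its gains are positive, $\psi$ coincides with a value on $\G$ satisfying \textbf{E}, \textbf{AN} and \textbf{SOL}.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:all} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. Assume (ii). If all gains in $(N,v)$ are positive, then $(N,v^0)$ has the same gains. It is viable, because the gains in each of its proper subgames add up to zero. Since efficient values satisfying \textbf{SOL} are sharing rules, (iii) follows from Proposition~\ref{prop:ring} once we show that there is no ring.

Suppose that there is one. By the observation just made, we may assume that it consists of pure bargaining games. Apply the cycle construction, and let $\bar w(S)$ be the largest total surplus of a family of disjoint pieces contained in $S$. The game $(N,w)$ is superadditive. No piece contains another, so the subgame on each piece is the given one.

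Let $\pi$ be a stable partition, with gain vector $y\ge0$. Choose an optimal family of pieces in each cell, and let $\M$ be the union of these families. Let $b_i$ be the gain of $i$ in the piece of $\M$ containing him, and $b_i=0$ if there is none. Every piece meets $V$ and has at most $s$ players, so \textbf{E} gives
\begin{equation}\label{eq:budget}
y(N)=b(N)\le s\abs{V}h^*<Q\eta .
\end{equation}
As $\psi$ is an anonymous sharing rule, players with the same profile in the same cell have the same gain. Thus $y$ is constant on each link and each reserve in $\M$.

\medskip
\emph{Step 1: $y_i\ge\rho_i-\varepsilon$ for all $i\in V$.} Suppose that this fails for $i$. Since none of his $Q$ reserves blocks, each contains a player outside $V$ who gains at least $\rho_i-\varepsilon>\eta$. These players are distinct, which contradicts \eqref{eq:budget}.

\medskip
\emph{Step 2: $\sum_{i\in N}(y_i-b_i)^+\le(m+1)\eta$.} We bound the shortfalls by means of Step~1. Players outside the pieces of $\M$ have $y_i\ge0=b_i$. On a reserve in $\M$, $y$ is constant and hence $y_i\ge b_i$. On a link in $\M$, $y$ is constant and the exit $c$ has $b_c=\rho_c$, so $y_i\ge b_i-\varepsilon$. On a copy of $G_k$ in $\M$ we have $y_i\ge b_i-\varepsilon$, except that the entry may fall short by a further $\eta$. Therefore
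\[
\sum_{i\in N}(b_i-y_i)^+\le\abs{V}\varepsilon+m\eta=(m+1)\eta,
\]
and the claim follows from $y(N)=b(N)$.

\medskip
\emph{Step 3: a blocking coalition.} By \eqref{eq:odd}, choose $\ell$ with $C_\ell,C_{\ell+1}\notin\M$, and let $i\in C_\ell$. There are four cases, and we apply Step~2 in each.
\begin{itemize}[nosep]
\item If $i$ is in no piece of $\M$, then $y_i\le(m+1)\eta<\rho_i$.
\item If $i$ is in a reserve of $\M$, then $y_i\le\rho_i-\varepsilon+(m+1)\eta/s<\rho_i$.
\item If $i=c_{\ell-1}$ and $C_{\ell-1}\in\M$ is a link, then $y_i-b_i\le(m+1)\eta/(m+2)<\eta$.
\item If $i=c_{\ell-1}$ and $C_{\ell-1}\in\M$ is not a link, then $y_i-b_i\le(m+1)\eta$.
\end{itemize}
By the definition of $\rho_i$ and by \eqref{eq:step}, in every case $i$ gains more than $y_i$ in $C_\ell$. So $C_\ell$ blocks $\pi$, contrary to stability.
\end{proof}

\begin{remark}
A rule $F$ in the sense of \cite{AGIM} divides an endowment $E\ge0$ among the members of a coalition. Suppose that it is defined for all finite nonempty subsets of $U$ and is anonymous within types. Setting $g(N,v)=F(N,\bar v(N))$, and sharing a negative surplus equally, gives a sharing rule. By Theorem~\ref{thm:rule}, if $F$ induces a stable partition for all superadditive profiles of endowments, then it satisfies solidarity among the problems in which all awards are positive.
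\end{remark}

\begin{remark}\label{rem:gap}
For general values, \textbf{ST} on $\Gs$ is strictly weaker than \textbf{ST} on $\G$. Take one type. Let $G^*$ be the game on $\{1,\dots,5\}$ with $v(\{i\})=i$, in which $\bar v(S)=1$ if $\{1,2\}\subseteq S$ and $\bar v(S)=0$ otherwise. Call a game \emph{exceptional} if it is a copy of a subgame of $G^*$ containing $1$ and $2$. Let the gains in copies of $G^*$ be $(0.21,0.19,0.2,0.2,0.2)$. In the other exceptional games give the whole surplus to the copy of player $1$, and use $CIS$ elsewhere. Then $G^*$ forms a ring with the two-player game with individual worths $1,2$ and surplus $0.4$. So \textbf{ST} fails on $\G$.

Given a superadditive game, form coalitions successively from the set $R$ of remaining players. If $R$ carries a copy of $G^*$, form $R$. Otherwise form a nonexceptional coalition with the largest surplus per head. All gains are then nonnegative. Suppose that $T$ blocks, and consider the first step at which a member of $T$ is placed. All gains in $T$ are positive, so $R$ does not carry a copy of $G^*$, and the choice made at this step forces $T$ to carry one. Label $T$ as in $G^*$ and pick $e\in R\setminus T$. Take $\{1,2,e\}$ together with the member of $T$ who has the same individual worth as $e$, if there is one. This coalition is nonexceptional and has surplus at least $1/4>0.21$ per head. So the player of $T$ placed at this step does not prefer $T$, a contradiction.
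\end{remark}

\subsection{Characterization of the Weighted CIS Value by Stability and Equal Surplus Increment}\label{sec:cis}

We return to values that may depend on the whole game. Nothing is now known about the division within a large coalition, so we construct a game in which every individually rational payoff vector that the players can afford is blocked. For a game $G=(N,v)$ with $\abs{N}\ge2$, define its \emph{margin} under $\psi$ by
\[
\mu(G)=\min_{\emptyset\ne T\subsetneq N}\Bigl(\sum_{i\in T}\psi_i(G)-v(T)\Bigr).
\]

\begin{proposition}\label{prop:rigid}
Let $\psi$ be a value on $\Gs$ satisfying \textbf{E}, \textbf{AN} and \textbf{ST}. Let $i\ne j$ be players of $G\in\Gs$ and $i'\ne j'$ players of $G'\in\Gs$, where $i'$ has the profile of $i$ and $j'$ has the profile of $j$. If
\[
\psi_i(G)+\psi_j(G)=\psi_{i'}(G')+\psi_{j'}(G')
\quad\text{and}\quad
\abs{\psi_i(G)-\psi_{i'}(G')}<\tfrac12\min\{\mu(G),\mu(G')\},
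\]
then $\psi_i(G)=\psi_{i'}(G')$.
\end{proposition}

\begin{proof}
Let $\sigma=\min\{\mu(G),\mu(G')\}>0$. Every gain in $G$ and $G'$ is at least $\sigma$. Suppose that the conclusion fails. After exchanging the two games if necessary, we can write
\[
(g_i(G),g_j(G))=(a+d,\,b-d),\qquad (g_{i'}(G'),g_{j'}(G'))=(a-d,\,b+d),
\]
with $a,b>0$ and $0<4d<\sigma$. Call the other players of $G$ and of $G'$ \emph{roles}, treating the roles of the two games as distinct, and let $z_q$ be the gain of role $q$. Let $n$ be the larger of the two numbers of players. Choose a positive integer $k$ with $kd\ge a+b$, and put
\[
\varepsilon=\frac{d}{2n(4k+1)},\qquad \kappa=\sum_q(z_q-\varepsilon).
\]
Then choose positive integers $M$ and $Q$ with $Md>2\kappa$ and $Q\varepsilon>M(a+b)+\kappa$.

\medskip
\emph{Step 1: the game.} We create players and attach to each player $e$ a \emph{price} $t_e>0$.
\begin{itemize}
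\item There are $M$ disjoint \emph{markets}. Each consists of a set $A$ of $2k$ players with the profile of $i$ and price $a$, and a set $B$ of $2k+1$ players with the profile of $j$ and price $b$.
\item In each market, label every pair in $A\times B$ by $G$ or $G'$ so that every player lies in at least $k$ pairs with each label. For instance, number both sets and use the parity of the sum of the two numbers.
\item For each pair $(e,f)$ labeled $G$, create $Q$ \emph{teams}. Each consists of $e$, $f$ and one new player for every role of $G$, and carries a copy of $G$ with $e,f$ in the places of $i,j$. Do the same with $G',i',j'$ for the pairs labeled $G'$. (If the game has only two players, the $Q$ teams coincide.)
\item The new players with role $q$, over all markets, form the \emph{pool} of $q$. Their price is $z_q-\varepsilon$.
\end{itemize}
The sets $A$, the sets $B$ and the pools are called \emph{groups}. They partition the set $N$ of all players. A coalition is \emph{basic} if it is a nonempty subset of a team or a pair within a group. A subset of a team is given its surplus in the game of that team. A pair $\{e,f\}$ within a group is given surplus $t_e+t_f$. This is unambiguous: a team has at most one player in each group, and two teams share more than one player only if they come from the same labeled pair.

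Let $\bar w(S)$ be the largest total surplus of a partition of $S$ into basic coalitions. Then $(N,w)$ is superadditive. Since $G$ and $G'$ are superadditive, the subgame on each team is the given copy. The subgame on a pair within a group is uniform, and its level is the price of that group.

\medskip
\emph{Step 2: an upper bound on the total surplus.} The sum of the gains that a subset $T$ of a team obtains in that team is at most $t(T)+d+n\varepsilon$. For the whole team it is at most $t(T)+n\varepsilon$. By \textbf{E} and the definition of $\sigma$, the surplus of a basic coalition $T$ minus $t(T)$ is therefore at most
\[
\begin{cases}
0&\text{for a pair within a group},\\
n\varepsilon&\text{for a team},\\
n\varepsilon+d-\sigma<0&\text{for a proper subset of a team}.
\end{cases}
\]
Consider a partition of $N$ into basic coalitions. For those that meet no market, this difference is nonpositive. Each of the others meets exactly one market, in one or two players. A market has $4k+1$ players. So at most $4k+1$ coalitions meet it, and at least one of them meets it in a single player and is thus a proper subset of a team. Hence
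\begin{equation}\label{eq:upper}
\bar w(N)\le t(N)+M\bigl((4k+1)n\varepsilon+d-\sigma\bigr)<t(N)-\tfrac52Md .
\end{equation}

\medskip
\emph{Step 3: a lower bound on stable gains.} Let $y\ge0$ be the gain vector of a stable partition. By \textbf{E}, superadditivity and \eqref{eq:upper}, $y(N)\le\bar w(N)<t(N)$. No pair within a group blocks, so each group has at most one player with $y_e<t_e$. Consequently
\[
\sum_{e\in N}(y_e-t_e)^+\le\sum_{e\in N}(t_e-y_e)^+\le M(a+b)+\kappa<Q\varepsilon .
\]
Among the $Q$ teams of a labeled pair there is therefore one in which every pool member has $y$ below his price plus $\varepsilon$, that is, below his gain in the team. This team does not block, so
\begin{equation}\label{eq:cover}
\begin{aligned}
&y_e\ge a+d\ \text{ or }\ y_f\ge b-d&&\text{if $(e,f)$ is labeled $G$},\\
&y_e\ge a-d\ \text{ or }\ y_f\ge b+d&&\text{if $(e,f)$ is labeled $G'$}.
\end{aligned}
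\end{equation}

Let $K$ be a market. At most one player of $A$ and one of $B$ gain less than their prices. If neither falls short by more than $d$, then $y(K)\ge t(K)-2d$. Otherwise \eqref{eq:cover} yields $k$ players of $K$ who gain at least $d$ more than their prices, and $y(K)\ge t(K)+kd-a-b\ge t(K)$. The pools together fall short of their prices by at most $\kappa$. Thus
\[
\bar w(N)\ge y(N)\ge t(N)-2Md-\kappa>t(N)-\tfrac52Md,
\]
which contradicts \eqref{eq:upper}.
\end{proof}

\begin{remark}
A single small game can thus rule out stability. Take three players of one type, with $v(\{1,2\})=1$, $v(N)=5$ and all other worths zero. The Shapley value is $(\frac{11}6,\frac{11}6,\frac43)$, and its margin is $\frac43$. Apply Proposition~\ref{prop:rigid} with $G=G'$, $(i,j)=(1,3)$ and $(i',j')=(3,1)$. It follows that no efficient and anonymous value that chooses this vector satisfies \textbf{ST} on $\Gs$, however it is defined on other games.
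\end{remark}

\begin{theorem}\label{thm:cis}
A value $\psi$ on $\Gs$ satisfies efficiency (\textbf{E}), anonymity (\textbf{AN}), equal surplus increment (\textbf{ESI}) and stability (\textbf{ST}) if and only if there is a function $\gamma:P\to\R$ such that
\begin{equation}\label{eq:gamma}
\psi_i(N,v)=\gamma(p_i)+\frac1{\abs{N}}\Bigl(v(N)-\sum_{j\in N}\gamma(p_j)\Bigr).
\end{equation}
It satisfies these axioms and linearity (\textbf{L}) if and only if $\psi=CIS^\alpha$ for real weights $\alpha_i$ that depend only on the type of $i$.
\end{theorem}

\begin{proof}
\textbf{Existence.} Formula \eqref{eq:gamma} defines a value on $\G$ satisfying \textbf{E}, \textbf{AN} and \textbf{ESI}. It satisfies \textbf{SOL}, since $\psi_i-\gamma(p_i)$ is the same for all players of a game. Theorem~\ref{thm:all} gives \textbf{ST}. For type-dependent weights, $CIS^\alpha$ has the form \eqref{eq:gamma} and is linear.

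\medskip
\textbf{Uniqueness.} Let $i\ne j$ be players of $G\in\Gs$, and let $i'\ne j'$ be players of $G'\in\Gs$ with the same respective profiles. Raising the worth of a grand coalition preserves superadditivity. By \textbf{ESI}, it leaves payoff differences unchanged, while the payoffs and the margin increase continuously to infinity. We can therefore raise the two worths so that the two pairs have equal total payoffs and both margins are as large as we wish. In the raised games, the payoffs of $i$ and $i'$ differ by the fixed number
\[
\tfrac12\bigl[(\psi_i(G)-\psi_j(G))-(\psi_{i'}(G')-\psi_{j'}(G'))\bigr].
\]
By Proposition~\ref{prop:rigid}, this number is zero. Hence there is a function $D$ on $P\times P$ with $\psi_i(G)-\psi_j(G)=D(p_i,p_j)$ in every superadditive game.

Fix $r\in P$ and put $\gamma(p)=D(p,r)$. A three-player game with profiles $p,q,r$ shows that $D(p,q)=\gamma(p)-\gamma(q)$. So $\psi_i-\gamma(p_i)$ is the same for all players of a game, and \textbf{E} gives \eqref{eq:gamma}.

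Now assume \textbf{L} as well. The zero-surplus games on two given players form a vector space contained in $\Gs$, and $\psi$ is linear on it. Thus $\gamma(\theta,a)-\gamma(\theta',b)$ is linear in $(a,b)$ for all types $\theta,\theta'$. It follows that $\gamma(\theta,a)=\alpha_\theta a+c$ for real numbers $\alpha_\theta$ and a constant $c$ independent of $\theta$. The constant cancels in \eqref{eq:gamma}, so $\psi=CIS^\alpha$.
\end{proof}

The weight $\alpha_i$ lies in $[0,1]$, as in \cite{Hou,SK}, exactly when $i$ receives between $\frac12$ and $1$ in the two-player game with $v(\{i\})=v(\{i,j\})=1$ and $v(\{j\})=0$.

With at least two types, the five axioms are logically independent. Each value below violates only the axiom named.
\begin{enumerate}[nosep]
\item \textbf{E}: $\psi_i(N,v)=v(\{i\})+v(N)/\abs{N}$.
\item \textbf{AN}: $CIS^\alpha$ with weights that differ within a type.
\item \textbf{ESI}: division of $v(N)$ in proportion to positive type-dependent weights, not all equal.
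\item \textbf{L}: formula \eqref{eq:gamma} with $\gamma(\theta,a)=a^2$.
\item \textbf{ST}: the Shapley value.
\end{enumerate}
In the first four cases all players rank coalitions by one common number, so the procedure of \cite{FS} gives a stable partition. With one type, \textbf{ESI} can be dropped.

\begin{corollary}\label{cor:linear}
Suppose that there is one type. A value $\psi$ on $\G$ satisfying \textbf{E}, \textbf{AN} and \textbf{L} satisfies \textbf{ST} on $\Gs$ if and only if $\psi=\alpha\,CIS+(1-\alpha)ED$ for some $\alpha\in\R$.
\end{corollary}

\begin{proof}
For $\abs{N}\ge2$, raising $v(N)$ amounts to adding a uniform game with zero individual worths. So \textbf{E}, \textbf{AN} and \textbf{L} imply \textbf{ESI}, and Theorem~\ref{thm:cis} applies to the restriction of $\psi$ to $\Gs$. The formula extends to $\G$ by \textbf{L}, because every game becomes superadditive when a large multiple of the superadditive game $S\mapsto\abs{S}^2$ is added to it.
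\end{proof}

Proposition~\ref{prop:rigid} also constrains values that satisfy neither \textbf{L} nor \textbf{ESI}. Call a value on $\Gs$ \emph{regular} if it is continuous in $v$ for each $N$ and if, in two-player games, both gains are zero at zero surplus and strictly increasing in the surplus. It is \emph{standard} if it equals $CIS$ on two-player games.

\begin{theorem}\label{thm:cont}
Suppose that there is one type, and let $\psi$ be a regular value on $\Gs$ satisfying \textbf{E}, \textbf{AN} and \textbf{ST}. Then the sharing rule $\varphi(N,v)=\psi(N,v^0)$ satisfies \textbf{SOL} on $\Gs$, and $\psi(N,v)=\varphi(N,v)$ whenever $\varphi(N,v)$ is in the core of $(N,v)\in\Gs$. If $\psi$ is standard, then $\varphi=CIS$.
\end{theorem}

\begin{proof}
We may assume $\abs{N}\ge2$. Call a game with gain vector $x$ \emph{consistent} if, for all $i\ne j$, we have $x_i+x_j\ge0$ and $(x_i,x_j)$ is the gain vector of the two-player game with profiles $p_i,p_j$ and surplus $x_i+x_j$. Regularity has three consequences. The consistent games on $N$ form a closed set. A consistent game with positive surplus has positive gains. Finally, if $x$ and $x'$ are the gain vectors of consistent games on $N$ and $N'\supseteq N$ with the same profiles on $N$, then
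\begin{equation}\label{eq:sign}
\text{the numbers $x_i-x'_i$, $i\in N$, are all positive, all zero or all negative.}
\end{equation}

Let $G$ be consistent with $\mu(G)>0$. For a superadditive game $G_1$ on $N$ near $G$ and for $i\ne j$, let $H$ be the two-player game with the profiles of $i,j$ in $G_1$ and surplus $g_i(G_1)+g_j(G_1)$. As $G_1\to G$, we have $\psi_i(G_1)-\psi_i(H)\to0$, while $\mu(G_1)$ and $\mu(H)$ have positive limits. By Proposition~\ref{prop:rigid}, all superadditive games on $N$ close enough to $G$ are consistent. Connectedness now gives the following principle.
\begin{quote}
If a convex set of superadditive games on $N$ contains a consistent game, and all its consistent members have positive margin, then all its members are consistent.
\end{quote}

Apply it first to the pure bargaining games on $N$ with positive surplus. Since there is one type, this set contains a uniform game, which is consistent. Its consistent members have positive gains, and hence positive margin. So all these games are consistent, and by closedness so are those with zero surplus. By \eqref{eq:sign} and \textbf{E}, the rule $\varphi$ satisfies \textbf{SOL}, is strictly increasing in $v(N)$, and equals $\psi$ on every consistent game. If $\psi$ is standard, consistency means equal gains, so $\varphi=CIS$.

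Next let $(N,v)\in\Gs$ satisfy $\sum_{i\in T}\varphi_i(N,v)>v(T)$ for all nonempty $T\subsetneq N$. On the segment from $v^0$ to $v$, the vector $\varphi$ is constant and no worth exceeds its value in $v$. So the consistent members of the segment have positive margin. As $v^0$ is consistent, so is $v$, and $\psi(N,v)=\varphi(N,v)$. If $\varphi(N,v)$ is merely in the core, raising $v(N)$ by any $t>0$ makes these inequalities strict. Letting $t\to0$ completes the proof.
\end{proof}

For example, the nucleolus \cite{Schmeidler} is continuous and standard. In the three-player game with $v(\{1,2\})=1$, $v(N)=2$ and all other worths zero, it is $(\frac34,\frac34,\frac12)$, although the CIS vector lies in the core. So it fails \textbf{ST} on $\Gs$. Remark~\ref{rem:free} shows that continuous standard values satisfying \textbf{ST} can depart from $CIS$ once $CIS$ leaves the core.

\section{Concluding remarks}\label{sec:concl}

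For efficient values that are anonymous within infinite types, order preservation is more than a fairness requirement. On viable games, and for a suitable ranking, it is necessary and sufficient for every game to have a stable coalition structure. For sharing rules, the same condition is forced by superadditive games alone. Under linearity and the equal surplus increment property, stability on superadditive games selects exactly the weighted CIS values with real, type-dependent weights.

The results depend on the population and on the domain. In a fixed finite society, stability does not force solidarity \cite[Example~2]{AGIM}. Nor can superadditive games be replaced by convex games in Corollary~\ref{cor:linear}: there the Shapley value lies in the core \cite{Shapley}, so the partition $\{N\}$ is stable.

Two questions remain open. We have not characterized all efficient and anonymous values that guarantee stability on $\Gs$. Theorem~\ref{thm:cont} gives only a necessary condition, and Remark~\ref{rem:gap} shows that the answer differs from Theorem~\ref{thm:all}. Also, our constructions use many players, and it would be useful to know the smallest population for which a given value fails.

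\end{document}
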